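# THE COMPUTATIONAL PRICE OF ADAPTIVITY IN BANDIT MULTICLASS CLASSIFICATION: THREE-LABEL SEPARATION AND THE SHARP EXPONENT 3/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the price of adversarial adaptivity for polynomial-time learners in bandit multiclass classification. With unlimited computation and three labels, this price is at most a constant factor. For efficient learners it is polynomial, with exponent exactly $3/2$. First, assuming one-way functions, we construct three-label concept classes that can be learned efficiently with $M$ mistakes against oblivious adversaries, while every efficient learner makes $\Omega(M^{3/2-\alpha})$ mistakes against an adaptive one. Here $\alpha>0$ is arbitrary, and the adversary fixes its target in advance. Second, we convert every efficient learner with oblivious mistake bound $M$ into an efficient learner with adaptive mistake bound $O(M^{3/2})$. This bound is unconditional and does not depend on the horizon, the domain, or the number of labels. Third, we find the whole tradeoff between computation and mistakes. For three labels, the best black-box conversion with about $Q\ge\mathrm{poly}(M)$ calls per round makes $\Theta(M+M^{3/2}/\sqrt{\log Q})$ mistakes. We also show that the separation requires three labels and a complexity assumption, and that the conversion requires the correct label to be unique.

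## 1 INTRODUCTION

Filmus et al. (2024) asked how many additional mistakes an adversary can force by reacting to a learner that receives only accept-or-reject feedback. Write $\mathrm{A}(H)$ and $\mathrm{B}(H)$ for the optimal expected mistake bounds of a class $H$ against adaptive and oblivious adversaries. Their results give $\mathrm{A}(H)=O(k\,\mathrm{B}(H))$ for $k$ labels. Anonymous (2026) showed that the two values can differ for concept classes, by a factor tending to $5/4$ on an explicit family.

These results compare learners with unlimited computation. The known proof of the $O(k)$ bound runs exponentially many copies of a learner, one for each guess about the labels that were never revealed. It therefore leaves open whether an *efficient* learner's guarantee survives a reactive environment. We show that it survives with a polynomial loss, and we determine the exponent.

**Contributions.**

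- **A three-label separation (Section 3).** If one-way functions exist, there are concept classes with an efficient oblivious mistake bound $M$ on which every efficient learner makes $\Omega(M^{3/2-\alpha})$ mistakes against an adaptive adversary. That adversary runs in polynomial time, keeps one target throughout, and sees only past predictions.
- **A matching reduction (Section 4).** Any oblivious bound $M$ can be turned into an adaptive bound $O(M^{3/2})$ with polynomial overhead. The label set may be exponentially large. The adversary may inspect the learner's memory and need not have a fixed target.
- **The full tradeoff (Section 4.3).** With three labels and overhead $2^{O(\lambda)}\mathrm{poly}(M)$, the bound becomes $O(M^{3/2}/\sqrt{\lambda})$ for every $1\le\lambda\le M$. From polynomial overhead upward, this is unconditionally optimal among black-box reductions. In particular, losing only a constant factor requires exponentially many calls.
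- **Necessary conditions (Section 5).** There is no loss with two labels, and the loss is a factor $O(k)$ if $\mathsf{P}=\mathsf{NP}$. If several labels may be correct and one-way functions exist, no efficient conversion achieves a bound polynomial in $M$.

**Scope of the results.** We settle the worst-case price of adaptivity for efficient learners. We do not address the ratio $\mathrm{A}/\mathrm{B}$ for unbounded learners, which is Open Problem 6.1 of Anonymous (2026). That ratio is bounded on our three-label classes.

**The mechanism.** An efficient learner may need to correlate its exploration across rounds. In our classes, two successful probes in one row of a table give a linear equation about a secret seed, while a single probe gives nothing. On a fixed sequence, the learner can explore a few randomly chosen rows thoroughly and recover the seed. An adaptive adversary leaves each row as soon as the first relevant probe is made.

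**Techniques.** The reduction stores a short record of selected rounds and replays it to fresh copies of the given learner. When a replay needs feedback that was never observed, it guesses. We record a mistake only when nearly all replays would have made the same prediction, so guesses are rare. In the remaining rounds we explore at a small rate. Balancing the cost of exploration against its yield produces the exponent $3/2$. A harmonic-sum inequality removes the dependence on the number of labels.

**Guide to the proofs.**

| Topic | Statements | Full proofs |
|---|---|---|
| Separation | Theorem 3.1 | Appendix B |
| Reduction | Lemma 4.1; Theorem 4.2 | Appendix C |
| Exponent and tradeoff | Theorems 4.3 and 4.4 | Appendix D |
| Necessary conditions | Proposition 5.1; Theorem 5.2 | Appendix E |

Appendix A.1 discusses earlier work and the ideas we borrow.

## 2 PROTOCOL AND BASIC TOOLS

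A concept class is a nonempty set $H\subseteq Y^X$, where $|Y|=k\ge2$.

**Definition 2.1** (Protocol and adversaries). *In round $t$ the adversary shows $x_t\in X$ and privately fixes $y_t\in Y$. The learner tosses fresh coins and announces $\hat y_t$. It is told whether $\hat y_t=y_t$ (a hit) or not (a mistake).*

- *An **oblivious** adversary fixes $h\in H$ and the instance sequence in advance, and uses $y_t=h(x_t)$.*
- *An **adaptive** adversary may choose $(x_t,y_t)$ using everything from earlier rounds, including the learner's coins. It must have $y_t=h(x_t)$ for some $h\in H$ consistent with all earlier feedback. This witness may change between rounds.*
- *A **committed** adversary is an adaptive adversary that uses a single $h$ chosen in advance.*

An adaptive adversary can compute the distribution of $\hat y_t$, so this definition covers the adversary of Filmus et al. (2024). Our upper bounds hold against all adaptive adversaries. Our lower bounds use committed adversaries that see only past predictions and run in polynomial time given the target. A learner has *oblivious bound* $M$ if its expected total number of mistakes is at most $M$ against every oblivious adversary. *Adaptive bounds* are defined in the same way.

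In a *family* $(H_m)$, instances and labels are strings of length $\mathrm{poly}(m)$. A learner is *efficient* if round $t$ takes time $\mathrm{poly}(m,t)$ on every history. We allow coins of rational bias. Given bounds $M=M(m)$ are positive integers that are polynomially bounded and computable in time $\mathrm{poly}(m)$.

A *call* to a learner $L$ returns its next prediction on a specified history with specified coins. A *$Q$-reduction* is given $X,Y,M$ and any learner $L$ with oblivious bound $M$ for an unknown class $H$. It must learn $H$ while making at most $Q\log_2(2t)$ calls to $L$ in round $t$. Its other computation is unrestricted.

For a function $G$ on $\mathbb F_2^\lambda$, the *advantage* of a test is its acceptance probability on a uniform element of the codomain, minus its acceptance probability on $G(s)$ for uniform $s$. One-way functions are always assumed secure against polynomial-size circuits.

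**Lemma 2.2** (Standard tools; Appendix A).

(a) *The span of $2\lambda$ independent uniform vectors in $\mathbb F_2^\lambda$ has codimension at least $d$ with probability at most $2^{-\lambda d}$.*

(b) *If $G$ is a uniformly random function, a test making at most $J$ queries to $G$ has expected advantage at most $J2^{-\lambda}$.*

(c) (Håstad et al., 1999.) *If one-way functions exist, then for every polynomial $\ell$ there is a polynomial-time $G:\mathbb F_2^\lambda\to\{0,1\}^{\ell(\lambda)}$ against which every polynomial-size test has advantage at most $\lambda^{-\omega(1)}$.*

## 3 A THREE-LABEL SEPARATION

Fix integers $\lambda\ge1$ and $m\ge4\lambda$. Let $b$ be the largest power of two with $\lambda b^2\le m$, and put $n=b^2$. Then

$$b\ge2,\qquad b>\tfrac12\sqrt{m/\lambda},\qquad \lambda n\le m. \tag{1}$$

The domain is the table $X=[m]\times[n]$, with $m$ rows of $n$ cells. Put $d=\lceil2\log_2(mn^2)\rceil+1$, so that $2^d\le4m^6$. Fix public vectors $a_{j,i}\in\mathbb F_2^\lambda$ with the following *spanning property*:

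> For any $2\lambda$ distinct rows $j$, and any two distinct cells $(j,i),(j,i')$ in each, the $2\lambda$ vectors $a_{j,i}\oplus a_{j,i'}$ span a subspace of codimension less than $d$.

By Lemma 2.2(a), random vectors fail with probability at most $(mn^2)^{2\lambda}2^{-\lambda d}\le2^{-\lambda}$.

Let $G:\mathbb F_2^\lambda\to\mathbb Z_b^X$. A seed $s$ *marks* the cell $(j,i)$ if $G(s)_{j,i}=0$. For $s\in\mathbb F_2^\lambda$ and row masks $u\in\{0,1\}^m$, define

$$h_{s,u}(j,i)=\begin{cases}1+\big(u_j\oplus\langle a_{j,i},s\rangle\big)&\text{if }s\text{ marks }(j,i),\\ 0&\text{otherwise.}\end{cases}$$

Let $H_G\subseteq\{0,1,2\}^X$ be the class of all these functions.

**Theorem 3.1** (Masked rows). *There is an absolute constant $c_0$ such that the following hold for every $G$.*

(a) *$H_G$ has a learner with oblivious bound $c_0m$. It evaluates $G$ at most $4m^6$ times and otherwise takes time $\mathrm{poly}(m)$ per round.*

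(b) *Every learner $P$ defines a test that runs $P$ once, for at most $m^2$ rounds, with $\mathrm{poly}(m)$ additional work. Let $\delta$ be its advantage against $G$. Then a committed adversary with a uniformly random target forces at least $mb/4-mn\delta$ expected mistakes on $P$. If $\delta\le1/(8m)$, this is at least*

$$\frac{m^{3/2}}{16\sqrt\lambda}.$$

*Proof sketch; full proof in Appendix B.* The learner predicts $0$ by default. After a mistake, it starts exploring that row with probability $1/n$. Two nonzero labels from one row cancel its mask and give an equation on $s$. After $O(m+\lambda n)$ expected mistakes, only $2^d$ seeds remain.

The adversary abandons a row at the first nonzero prediction on a marked cell. Each mask is then used at most once, so the game can be simulated from the marks alone. Against random marks, a learner pays about $n/b=b$ for ignoring the marks in a row, and about $b$ for finding one. □

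## 4 WEIGHTED REPLAYS AND THE SHARP 3/2 THEOREM

### 4.1 Records and replays

Let $L$ have oblivious bound $M$ for an arbitrary class $H$. Fix an integer $1\le\lambda\le M$ and set

$$\eta=\frac{\lambda}{2M},\qquad q=\min\{k,2M\},\qquad K=\sum_{j=1}^q\frac1j+\eta q,\qquad \Lambda=2\lambda+2.$$

A *record* $S$ is a list of entries $(x,y,+)$ and $(x,y,-)$. It is *consistent* if some $h\in H$ has $h(x)=y$ at every positive entry and $h(x)\ne y$ at every negative entry.

A *replay* of $S$ starts a fresh copy of $L$ with weight $1$ and processes the entries in order.

- At $(x,y,+)$, present $x$ exactly $q$ times, giving the feedback for label $y$. Multiply the weight by $(1-\eta)^R$, where $R$ counts the predictions before the first $y$. If $y$ is never predicted, $R=q$.
- At $(x,y,-)$, present $x$ once. If the copy predicts $y$, give negative feedback and multiply the weight by $1-\eta$. Otherwise *guess* the feedback with a fair coin and multiply the weight by $4$.

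A replay *retires* immediately after its $\Lambda$-th guess and keeps its current weight. A replay that never retires is *live*. Define

$$Z(S)=\mathbb E[\text{weight}\cdot\mathbf 1_{\text{live}}],\qquad Z^\dagger(S)=\mathbb E[\text{weight}\cdot\mathbf 1_{\text{retired}}].$$

**Lemma 4.1** (Weight floor; Appendix C.1). *If $S$ is consistent and $Z^\dagger(S)\le1$, then $Z(S)\ge4^{-\lambda-1}$.*

The lemma holds for every such record, including records selected by an adaptive adversary. This is how an oblivious guarantee enters an adaptive analysis.

### 4.2 The adaptive mistake bound

**Theorem 4.2** (Replay reduction). *There is a learner, accessing $H$ only through calls to $L$, with adaptive bound*

$$O\Big(KM+M\sqrt{KM/\lambda}\Big).$$

*In round $t$ it makes $O(2^{12\lambda}M^5\log(kt))$ calls, all on histories of length $O(M^3)$. Its remaining work is polynomial in this number and in the lengths of instances and labels.*

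*Proof elements; full proof in Appendix C.* The potential $-\ln Z(S)$ starts at zero and never exceeds $3\lambda$. If all but an $O(\eta)$ fraction of the live weight agrees on a label, we predict it. Recording a mistake then raises the potential by $\Omega(\eta)$.

Otherwise we explore with probability $\varepsilon$ and record only hits. When the plurality label is correct, we pay at most $\varepsilon$ and gain $\Omega(\eta^2)$. When it is wrong, we pay at most $1$ and gain $\Omega(\varepsilon\eta/K)$. The choice $\varepsilon\approx\min\{1/2,\sqrt{K\eta}\}$ balances these cases. □

### 4.3 The exponent and the tradeoff

**Theorem 4.3** (Sharp exponent).

(a) *Every family with an efficient learner of oblivious bound $M$ has an efficient learner of adaptive bound $O(M^{3/2})$. The implied constant is absolute.*

(b) *Suppose one-way functions exist, and let $0<\alpha<1/2$. There is a family of three-label concept classes with an efficient learner of oblivious bound $M=\Theta(m)$, on which every efficient learner makes $\Omega(M^{3/2-\alpha})$ expected mistakes against some committed adversary.*

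**Theorem 4.4** (Sharp tradeoff). *There is an absolute constant $c$ such that, for $k=3$, $M\ge2$ and $Q\ge M^c$, the smallest adaptive bound that a $Q$-reduction can guarantee is*

$$\Theta\left(M+\frac{M^{3/2}}{\sqrt{\log Q}}\right).$$

*The lower bound holds against committed adversaries and uses no complexity assumption.*

Appendix D derives both theorems from Theorems 3.1 and 4.2.

## 5 NECESSARY CONDITIONS AND LIMITS OF THE REDUCTION

### 5.1 Necessary conditions for separation

**Proposition 5.1.** *Suppose a family with a fixed number $k$ of labels has an efficient learner of oblivious bound $M$.*

(a) *If $k=2$, it has an efficient learner of adaptive bound $M$.*

(b) *If $\mathsf P=\mathsf{NP}$, it has an efficient learner of adaptive bound $O(kM)$.*

Part (a) is the standard full-information argument and shows that three labels are the minimum. By part (b), an unconditional proof of the separation in Theorem 4.3(b) would prove $\mathsf P\ne\mathsf{NP}$.

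### 5.2 Several correct labels

A *set-valued* concept assigns a nonempty set of correct labels to each instance. The feedback says whether the prediction lies in that set. Oblivious and committed adversaries are defined as before.

**Theorem 5.2** (Uniqueness is needed). *Suppose one-way functions exist, and let $0<\alpha<1$. There is a family $(H_T)$ of set-valued classes on three labels with an efficient learner of oblivious bound $O(T^\alpha)$. For every efficient learner and all large $T$, some committed adversary forces at least $T/4-1$ expected mistakes in $T$ rounds.*

*Proof idea; details in Appendix E.2.* Each instance offers two masked bits, and the prediction determines which one is observed. Later instances unmask one of the two. The adaptive adversary always unmasks the bit that was not observed. □

Thus Theorem 4.3(a) does not extend to arbitrary feedback. Its proof relies on the fact that a hit determines the feedback for every other prediction.

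## 6 DISCUSSION

### 6.1 Conclusion

An efficient bandit learner with a polynomial mistake bound can always be protected against adaptivity. In the worst case this raises the bound from $M$ to about $M^{3/2}$, with three labels as with exponentially many. The exponent is the same for a committed, efficient adversary and for an unbounded adversary that may change its witness. The separations of Anonymous (2026) rely on changing the witness. For efficient learners, adaptive choice of the instances already gives the full exponent.

### 6.2 Open questions

**Open Problem 6.1.** *(a) Does a polynomial separation occur for a natural geometric or algebraic class? (b) The instances in Theorem 5.2 have length at least linear in $T$. For set-valued classes, is there an efficient conversion whose mistake bound is polynomial in $M$, $k$ and the instance length?*

## A BASIC TOOLS AND RELATED WORK

*Proof of Lemma 2.2.* (a) If the codimension is at least $d$, some linearly independent $d$-tuple is orthogonal to all $2\lambda$ vectors. There are at most $2^{\lambda d}$ tuples, and each has this property with probability $2^{-2\lambda d}$.

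(b) Choose $G$, $s$ and a uniform input $e$ independently. Let $G'$ equal $G$ except that $G'(s)=e$. Then $(G',e)$ is distributed as a random function together with its value at a random seed. The runs on input $e$ with oracles $G$ and $G'$ agree unless the first run queries $s$. That run is independent of $s$, so this has probability at most $J2^{-\lambda}$. □

### A.1 Related work

The closest upper bounds are those of Auer and Long (1999) and Filmus et al. (2024). Both maintain weighted copies of a full-information learner and split copies over the unknown labels, building on weighted majority (Littlestone and Warmuth, 1994). They lose factors $O(k\log k)$ and $O(k)$ respectively, and use exponentially many copies. We borrow the weighted copies. The new elements are the selective record, the control on the number of guesses, and the harmonic bound for exploration.

Using fresh randomness in every round to handle adaptivity is standard under full information (Hutter and Poland, 2005). The square-root balance between probing and missing rare labels comes from apple tasting (Helmbold et al., 2000). Our exploration distribution resembles the inverse-gap weighting of Abe and Long (1999).

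Blum (1994) used one-way functions to separate mistake-bound learning from PAC learning. Hiding an encoded seed in the labels of a pseudorandom concept goes back at least to Decatur et al. (1999). Our row masks make access to that encoding depend on whether the adversary is adaptive.

Resource separations between oblivious and adaptive adversaries are known for streaming (Kaplan et al., 2021) and for dynamic algorithms (Beimel et al., 2022; Bernstein et al., 2025). Beimel et al. also give a generic reduction that feeds every update to many copies of an algorithm. That step is unavailable here, because copies that predict different labels need different feedback. For learning with several correct labels, see Daniely and Helbertal (2013) and Pour et al. (2026).

## B THE THREE-LABEL SEPARATION: FULL PROOF

### B.1 The oblivious learner

**Repeated cells.** On a repeated cell, predict its label if it is known, and otherwise predict a label not yet tried there. These rounds are hidden from the rest of the algorithm. With three labels, a cell causes at most one such mistake, and only if its first visit was a mistake. Repetitions therefore at most double the loss. From now on, fix a target $h_{s,u}$ and a sequence of distinct cells.

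**Phase 1: collecting equations.** Every row starts *idle*. In an idle row, predict $0$. After each mistake in an idle row, make that row permanently *active* with probability $1/n$. In an active row, predict uniformly from $\{1,2\}$.

The first two hits in an active row, say at $(j,i)$ and $(j,i')$, determine $\langle a_{j,i}\oplus a_{j,i'},s\rangle$. We then say that the row has *yielded*. Phase 1 ends when $2\lambda$ rows have yielded.

Let $V$ be the number of marked cells presented during Phase 1. To bound it, imagine running the phase without its stopping rule, so that the rows evolve independently. Take a prefix with $v$ marked cells, of which $v_j\le n$ lie in row $j$. Row $j$ yields within this prefix if it is activated at one of its first $v_j-2$ marked cells and its next two marked cells are hits. This has probability

$$\frac14\Big(1-(1-1/n)^{(v_j-2)_+}\Big)\ge\frac{(v_j-2)_+}{8n},$$

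where we used $(1-1/n)^r\le1/(1+r/n)$.

The number of rows that have yielded is thus a sum of independent indicators with mean $\mu\ge(v-2m)/(8n)$. Take $v=2m+32\lambda n+r$ with $r\ge0$, so that $\mu\ge4\lambda+r/(8n)$. If $V>v$, then fewer than $2\lambda\le\mu/2$ rows have yielded by the $v$-th marked cell. The Chernoff bound gives

$$\Pr[V>v]\le e^{-\mu/8}\le e^{-r/(64n)}.$$

This is also true if the sequence has fewer than $v$ marked cells. Summing over $r$ and using (1),

$$\mathbb EV\le2m+32\lambda n+64n+1\le99m.$$

Let $I\le V$ count the mistakes in idle rows. Each of them tosses a fresh activation coin, so the expected number of active rows is $\mathbb EI/n$. An active row causes at most $n$ further mistakes. Phase 1 therefore costs at most $2\,\mathbb EI\le198m$ in expectation.

**Phase 2: eliminating seeds.** Let $\Sigma$ be the solution set of the $2\lambda$ equations. It contains $s$, and the spanning property gives $|\Sigma|\le2^d$. Compute $G$ on all of $\Sigma$.

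During this phase a row may acquire an *anchor*, which is a cell with a known nonzero label. Initially no row has one. At a cell $(j,i)$, each $s'\in\Sigma$ makes one of four forecasts.

- If $s'$ does not mark the cell, it forecasts $0$.
- If it marks the cell and the row has no anchor, it forecasts $*$.
- If it marks the cell and the row has an anchor $(j,i_0)$ with label $1+\beta$, it forecasts $1+(\beta\oplus\langle a_{j,i}\oplus a_{j,i_0},s'\rangle)$.

Let $f$ be a most common forecast. If $f\ne*$, predict $f$, and after a mistake delete the seeds that forecast $f$. If $f=*$, predict uniformly from $\{0,1,2\}$. A hit on $0$ deletes the seeds that forecast $*$. A hit on a nonzero label makes the cell an anchor.

The true seed is never deleted. Each deletion removes at least a quarter of $\Sigma$, so there are at most $3d$ deletions. At most $m$ anchors are created. In every round, the probability of a mistake is at most three times the probability of a deletion or a new anchor. Phase 2 thus costs at most $3(3d+m)=O(m)$ in expectation.

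On an unrealizable history the learner predicts $0$ whenever these rules are undefined. The resource bounds then hold on all histories. This proves Theorem 3.1(a). □

### B.2 The committed adversary

Choose $s$ and $u$ uniformly. The adversary presents the rows in order, and the cells of each row in order. If the learner predicts a nonzero label on a marked cell, the adversary *abandons* the row after giving feedback and moves to the next row.

**Simulation.** For $e\in\mathbb Z_b^X$, consider the same interaction with a cell marked when its entry in $e$ is zero, and with the following feedback.

- A prediction of $0$ is a hit exactly when the cell is unmarked.
- A nonzero prediction on an unmarked cell is a mistake.
- A nonzero prediction on a marked cell is a hit with probability $1/2$, decided by a fresh coin.

Let $F(e)$ be the expected number of mistakes of $P$ in this simulation.

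In the real game, $u_j$ affects the interaction only in the round in which row $j$ is abandoned. Given $s$ and the past, it makes the feedback in that round a fair bit. The real expected loss is therefore exactly $\mathbb E_sF(G(s))$.

**Uniform marks.** Let $e$ be uniform. The current cell is then marked with probability $1/b$, independently of the past and of the current prediction. Fix a row, and let $N_0$ and $N_1$ count the zero and nonzero predictions in it. Its expected loss is at least

$$\frac1b\,\mathbb EN_0+\Big(1-\frac1b\Big)\mathbb EN_1.$$

The row contains at most one nonzero prediction on a marked cell, so it is abandoned with probability exactly $\mathbb EN_1/b$.

If this probability is at least $1/2$, then $\mathbb EN_1\ge b/2$ and the expected loss is at least $b/4$. Otherwise all $n$ cells are presented with probability at least $1/2$. Then $\mathbb E(N_0+N_1)\ge n/2$, and the expected loss is at least $n/(2b)=b/2$. Summing over rows gives $\mathbb E_eF(e)\ge mb/4$.

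**The test.** On input $e$, run the simulation and accept with probability equal to the number of mistakes divided by $mn$. If the advantage is $\delta$, then

$$\mathbb E_sF(G(s))=\mathbb E_eF(e)-mn\delta\ge mb/4-mn\delta.$$

When $\delta\le1/(8m)\le1/(8b)$, this is at least $mb/8$. Now (1) gives Theorem 3.1(b). □

## C THE REPLAY REDUCTION: FULL PROOF

### C.1 Proof of Lemma 4.1

Let $h$ be consistent with $S$. The record determines a fixed instance sequence, with $q$ copies of the instance for each positive entry and one copy for each negative entry. Consider the genuine run of $L$ on this sequence with target $h$. Let $\mu$ be its number of mistakes, and let $\nu$ be the number of negative entries $(x,y,-)$ at which it predicts a label other than $y$. Both are functions of the coins of $L$. Markov's inequality gives $\Pr[\mu\le2M]\ge1/2$.

Fix coins with $\mu\le2M$, and put $v=\min\{\nu,\Lambda\}$. With probability $2^{-v}$ all guesses are correct, and the replay follows the genuine run until it ends or retires. Each factor $1-\eta$ then corresponds to a genuine mistake. Since $1-\eta\ge4^{-\eta}$ for $0\le\eta\le1/2$, the weight is at least

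$$4^v(1-\eta)^{2M}\ge4^{v-\lambda}.$$

Consequently

$$1\ge Z^\dagger(S)\ge2^\Lambda4^{-\lambda}\Pr[\mu\le2M,\ \nu\ge\Lambda]=4\Pr[\mu\le2M,\ \nu\ge\Lambda].$$

It follows that

$$Z(S)\ge4^{-\lambda}\Pr[\mu\le2M,\ \nu<\Lambda]\ge4^{-\lambda}\big(\tfrac12-\tfrac14\big).\qquad\square$$

### C.2 Transitions and a harmonic inequality

Fix a record with $Z>0$ and a new instance $x$. Continue each live replay by presenting $x$ another $q$ times, always with negative feedback. Let $R_y$ count the predictions before the first $y$, with $R_y=q$ if $y$ never appears.

For a function $f$ of this continuation, write $\langle f\rangle=\mathbb E[\text{weight}\cdot\mathbf 1_{\text{live}}\cdot f]/Z$, using the weight at the end of the record. This is an expectation under a probability measure. Define

$$p(y)=\langle\mathbf 1[R_y=0]\rangle,\qquad g(y)=\big\langle1-(1-\eta)^{R_y}\big\rangle.$$

Then $p$ is a distribution on $Y$, and

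$$g(y)\ge\eta\,(1-p(y)). \tag{2}$$

Let primes denote values after appending an entry. Under label $y$, all feedback is negative until $y$ is first predicted. Hence appending $(x,y,+)$ gives

$$Z'=(1-g(y))Z,\qquad (Z^\dagger)'=Z^\dagger. \tag{3}$$

Appending $(x,y,-)$ gives $(Z^\dagger)'\ge Z^\dagger$ and

$$Z'+(Z^\dagger)'-Z^\dagger=\big[(1-\eta)p(y)+4(1-p(y))\big]Z. \tag{4}$$

**Lemma C.1.** *Every set $C$ of at most $q$ labels satisfies $\sum_{y\in C}\frac1{\eta+g(y)}\le\frac K\eta$.*

*Proof.* The function $\phi(R)=1/(\eta+1-(1-\eta)^R)$ is decreasing. Using $(1-\eta)^R\le1/(1+R\eta)$,

$$\phi(R)\le\frac{1+R\eta}{(R+1)\eta}\le\frac1{(R+1)\eta}+1.$$

In any one continuation, the values $R_y$ that are smaller than $q$ are distinct. The $j$-th smallest value over $C$ is therefore at least $j-1$. Thus $\sum_{y\in C}\phi(R_y)\le K/\eta$. Jensen's inequality gives $1/(\eta+g(y))\le\langle\phi(R_y)\rangle$, and the claim follows by summing. □

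### C.3 The learner

Set

$$\varepsilon=\frac1{1+\lceil(K\eta)^{-1/2}\rceil},\qquad \Gamma=\frac{20K}\eta+\frac{64\sqrt K}{\eta^{3/2}},\qquad N=\lceil3\lambda\Gamma\rceil.$$

Note that

$$\varepsilon\le\tfrac12,\qquad \varepsilon\le\sqrt{K\eta},\qquad 1/\varepsilon\le2+(K\eta)^{-1/2}. \tag{5}$$

The learner works in *epochs*, each starting with the empty record. An epoch ends after $4N$ mistakes, or when its record has more than $96\lambda/\eta^2$ entries. On an instance $x$, the learner proceeds as follows.

1. Compute estimates $\hat p,\hat g$ from fresh replays, as described in Section C.5. Let $y^*$ maximize $\hat p$.
2. If $\hat p(y^*)\ge1-\eta/16$, predict $y^*$. After a mistake, append $(x,y^*,-)$.
3. Otherwise form a menu $C$. If $k\le2M$, take $C=Y$. If $k>2M$, start a new copy of $L$ on the empty history, present $x$ to it $2M$ times with negative feedback, and let $C$ be its set of predictions.

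   With probability $1-\varepsilon$, predict $y^*$. With probability $\varepsilon$, draw the prediction from $C\setminus\{y^*\}$ with probabilities proportional to $1/\max\{\hat g(y),\eta/4\}$. If that set is empty, predict $y^*$. After a hit on $\hat y$, append $(x,\hat y,+)$.

The record is unchanged in all other cases. It contains only actual feedback, so it is always consistent.

The menu has at most $q$ labels. It contains any fixed label of the form $y=h(x)$, $h\in H$, with probability at least $1/2$. Indeed, if $y\notin C$, the run that produced $C$ is a genuine run with target $h$ and has $2M$ mistakes. Markov's inequality bounds the probability of this event by $1/2$.

### C.4 Progress in one round

Call a round *accurate* if $|\hat p(y)-p(y)|\le\eta/32$ and $|\hat g(y)-g(y)|\le\eta/32$ for all $y$. Let $\Phi=-\ln Z$.

**Lemma C.2.** *In an accurate round, $Z+Z^\dagger$ does not increase, and an appended entry raises $\Phi$ by at least $\eta^2/32$. Conditional on the past, the instance, the true label and the estimates,*

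$$\Pr[\text{mistake}]\le\Gamma\cdot\mathbb E[\text{increase in }\Phi].$$

*Proof.* Let $y$ be the true label. It is fixed before the round's coins are tossed, so the conditioning does not affect the coins used for the menu and the prediction.

*Step 2 is used.* Here $1-p(y^*)\le3\eta/32\le\eta/8$. A hit changes nothing. After a mistake, the bracket in (4) is at most $1-\eta/2$. Thus $Z+Z^\dagger$ decreases and $Z'\le(1-\eta/2)Z$. The potential rises by at least $\eta/2$, and $2/\eta\le\Gamma$.

*Step 3 is used.* Every label $z$ has $1-p(z)\ge\eta/32$, so $g(z)\ge\eta^2/32$ by (2). By (3), a hit decreases $Z+Z^\dagger$ and raises $\Phi$ by at least $g(y)\ge\eta^2/32$. A mistake changes nothing. It remains to compare loss with progress.

If $y=y^*$, the mistake probability is at most $\varepsilon$ and the expected progress is at least $\eta^2/64$. By (5), their ratio is at most $64\varepsilon/\eta^2\le\Gamma$.

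Now suppose $y\ne y^*$. Every $z\ne y^*$ satisfies $p(z)\le p(y^*)+\eta/16$ and $p(z)+p(y^*)\le1$. Hence $p(z)\le2/3$, and (2) gives $g(z)\ge\eta/3$. In particular,

$$\hat g(z)>\frac\eta4,\qquad \frac{29}{32}\le\frac{\hat g(z)}{g(z)}\le\frac{35}{32}.$$

Since $\eta+g(z)\le4g(z)$, Lemma C.1 gives $\sum_{z\in C\setminus\{y^*\}}1/g(z)\le4K/\eta$. If $y\in C$, an exploratory prediction therefore equals $y$ with probability at least

$$\frac{29}{35}\cdot\frac{\eta}{4Kg(y)}\ge\frac{\eta}{5Kg(y)}.$$

We have $y\in C$ with probability at least $1/2$, we explore with probability $\varepsilon$, and a hit gains at least $g(y)$. The expected progress is thus at least $\varepsilon\eta/(10K)$. By (5), this is at least $1/\Gamma$. □

### C.5 Sampling and completion of the proof

As long as all rounds of an epoch are accurate, Lemma C.2 preserves $Z+Z^\dagger\le1$. Lemma 4.1 then gives

$$Z\ge4^{-\lambda-1},\qquad 0\le\Phi\le(\lambda+1)\ln4\le3\lambda. \tag{6}$$

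Each entry adds at least $\eta^2/32$ to $\Phi$, so the record does not exceed its length limit during these rounds.

**Sampling.** The $2k+1$ quantities $Z$, $Zp(y)$ and $Zg(y)$ are means of variables in $[0,4^\Lambda]$. Put $\zeta=\eta4^{-\lambda-1}/128$. In the $t$-th round of an epoch, use

$$O\big(4^{2\Lambda}\zeta^{-2}\log(kt)\big)=O\big(2^{12\lambda}M^2\log(kt)\big)$$

independent replays. By Hoeffding's inequality and a union bound, all empirical means are within $\zeta$ of their expectations, except with probability $1/(8t^2)$.

Let $\hat p$ and $\hat g$ be the corresponding ratios of empirical means, set to zero if the denominator vanishes. When (6) holds and all means are within $\zeta$, each ratio has error at most $2\zeta/(Z-\zeta)\le\eta/32$. Thus an epoch contains an inaccurate round with probability at most $\sum_t1/(8t^2)<1/4$.

A record has $O(M^2)$ entries, so a replay and its continuation use $O(M^3)$ calls. All labels absent from the sampled continuations have the same estimates, so we never enumerate an exponentially large label set. This proves the resource bounds.

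**Mistakes.** Let $E_t$ be the event that the epoch reaches round $t$ and its first $t$ rounds are accurate. Lemma C.2 and (6) give

$$\sum_t\Pr[E_t\text{ and a mistake in round }t]\le\Gamma\,\mathbb E\sum_t\mathbf 1_{E_t}(\Phi_t-\Phi_{t-1})\le3\lambda\Gamma\le N.$$

By Markov's inequality, the epoch accumulates $4N$ mistakes before its first inaccurate round with probability at most $1/4$. Together with the sampling bound, this shows that the epoch ends with probability at most $1/2$.

The argument holds conditionally on all earlier epochs. The expected number of epochs is therefore at most $2$, and the expected total loss is at most

$$8N=O\Big(KM+M\sqrt{KM/\lambda}\Big).$$

This proves Theorem 4.2. □

## D THE EXPONENT AND THE TRADEOFF: FULL PROOFS

### D.1 Proof of Theorem 4.3

(a) Take $\lambda=\lceil\log_2(2M)\rceil$, which is at most $M$. Then $K\le1+\ln(2M)+\lambda\le3\lambda$. Theorem 4.2 gives the adaptive bound $O(M\log(2M)+M^{3/2})=O(M^{3/2})$. Since $2^\lambda\le4M$ and $\log k\le\mathrm{poly}(m)$, round $t$ takes time $\mathrm{poly}(m,\log t)$.

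(b) Take $\lambda=\lceil m^{2\alpha}\rceil$, so that $m\ge4\lambda$ for large $m$. An element of $\mathbb Z_b^X$ has $mn\log_2b=\mathrm{poly}(\lambda)$ bits, so Lemma 2.2(c) supplies a suitable $G$. Theorem 3.1(a) gives an efficient learner with oblivious bound $O(m)$.

For any efficient learner, the test in Theorem 3.1(b) has polynomial size. Its advantage is therefore at most $1/(8m)$ for large $m$. By averaging, some fixed target forces $\Omega(m^{3/2-\alpha})$ expected mistakes.

Finally, the array $a=(a_{j,i})$ need not be supplied as advice. Enlarge instances to triples $(a',j,i)$. For each spanning array $a$, include the concepts that equal $h_{s,u}(j,i)$ when $a'=a$ and equal $0$ otherwise. The oblivious learner predicts $0$ until its first mistake, which reveals $a$. From then on it predicts $0$ when $a'\ne a$ and otherwise runs the learner of Appendix B.1. The lower bound applies to the subclass given by any one spanning array. □

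### D.2 Proof of Theorem 4.4

*Upper bound.* For $k=3$ we have $K<4$. Take $\lambda=\min\{M,\lfloor(\log_2Q)/24\rfloor\}$. If $c$ is large enough, then $\lambda\ge1$ and the learner of Theorem 4.2 is a $Q$-reduction. Its adaptive bound has the stated order.

*Lower bound.* The class $\{0,1\}^{[2M]}$ has oblivious bound $M$, attained by guessing each new bit. No learner does better against a uniform target. This gives the term $\Omega(M)$ and handles bounded $M$.

For large $M$, put $m=\lfloor M/c_0\rfloor$ and $\lambda=\lceil\log_2(64m^{10}Q)\rceil=O(\log Q)$. If $m<4\lambda$, then $\log Q=\Omega(M)$ and the bound $\Omega(M)$ suffices.

Otherwise let $G$ be a uniformly random function. Give the reduction the learner of Theorem 3.1(a), which has oblivious bound $M$ for every $G$. In $m^2$ rounds the reduction makes at most $m^2Q\log_2(2m^2)\le2m^3Q$ calls. Each call can be answered with at most $4m^6$ queries to $G$.

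By Lemma 2.2(b), the resulting test has expected advantage at most $8m^9Q2^{-\lambda}\le1/(8m)$. The bound $mb/4-mn\delta$ of Theorem 3.1(b) is linear in $\delta$, so we may average it over $G$. Hence some $G$ and some target force at least

$$\frac{m^{3/2}}{16\sqrt\lambda}=\Omega\left(\frac{M^{3/2}}{\sqrt{\log Q}}\right)$$

expected mistakes. □

## E NECESSARY CONDITIONS: FULL PROOFS

### E.1 Proof of Proposition 5.1

(a) With two labels, the feedback reveals the true label. In each round, rerun $L$ on the whole labeled history with fresh coins and use its next prediction. Given the labeled sequence through round $t$, the mistake probability equals that of $L$ in round $t$ of that fixed sequence. Along every realizable sequence these probabilities sum to at most $M$.

(b) Use the learner of Section C.3 with $\lambda=M$. Then $\eta=1/2$ and $K=O(k)$, so its bound is $O(kM)$. Only the estimation step takes exponential time, and the analysis uses no property of the estimates beyond accuracy.

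A replay uses polynomially many coins, and its weight is a dyadic rational of polynomial length. Up to known scaling factors, $Z$, $Zp(y)$ and $Zg(y)$ are therefore $\#\mathsf P$ functions. Stockmeyer (1985) showed that such functions can be approximated to any fixed relative error in polynomial time with an oracle from the polynomial hierarchy. If $\mathsf P=\mathsf{NP}$, this gives accurate estimates in polynomial time. □

### E.2 Proof of Theorem 5.2

**The class.** Put $\lambda=\lceil T^{\alpha/2}\rceil$ and $d=\lceil2\log_2T\rceil+1$. Take $G:\mathbb F_2^\lambda\to\{0,1\}^T$ from Lemma 2.2(c). By Lemma 2.2(a) and a union bound, there are vectors $a_1,\dots,a_T$ such that any $2\lambda$ of them span a subspace of codimension less than $d$. We treat them as public; they can be placed in the instances as in Section D.1.

A concept is specified by a seed $s$ and bits $r_{t,y}$ for $t\in[T]$ and $y\in\{0,1\}$. An instance is a triple $(t,w,z)$, where $t\in[T]$ is its *layer* and $w,z\in\{0,1\}^{t-1}$. It is *valid* if

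$$z_i=r_{i,w_i}\oplus\langle a_i,s\rangle\qquad\text{for all }i<t.$$

Label $2$ is correct exactly when $G(s)_t=1$. A label $y\in\{0,1\}$ is correct unless the instance is valid, $G(s)_t=1$ and $r_{t,y}=0$. In particular, the label $2G(s)_t$ is always correct.

**The oblivious learner.** The learner makes repeated *attempts*. An attempt begins by predicting uniformly from $\{0,1\}$, except that it predicts $2$ on layers where this attempt has already erred. A mistake certifies that the instance is valid and that $G(s)_t=1$. The predictions of $2$ are therefore correct, and the mistakes occur at distinct layers.

After $8\lambda^2+1$ mistakes, let $(t,w,z)$ be the mistaken instance of highest layer. For each of the other $8\lambda^2$ mistaken layers $i$, let $y_i$ be the wrong prediction, so that $r_{i,y_i}=0$. Write down the equation

$$\langle a_i,s\rangle=z_i\oplus\mathbf 1[w_i\ne y_i].$$

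If $w_i=y_i$, the equation is true, and we call it *certain*. It can be false only if $r_{i,0}=r_{i,1}=0$, in which case we call layer $i$ *double*.

Split the equations into $4\lambda$ blocks of size $2\lambda$. If at least $2\lambda$ equations are certain, form one more block from $2\lambda$ of them. Let $\Sigma$ be the union of the solution sets of the blocks. Then $|\Sigma|\le(4\lambda+1)2^d=\mathrm{poly}(T)$.

We claim that $s\in\Sigma$ with conditional probability at least $1/2$. Condition on the set of rounds in which the mistakes occurred. Since the sequence is fixed, this determines the mistaken instances and the number $D$ of double layers among the equations. At a valid instance of a mistaken double layer, both binary predictions are wrong. The conditioning therefore leaves the corresponding $y_i$ independent and uniform. If $D<4\lambda$, some block has no double layer and all its equations are true. If $D\ge4\lambda$, at least $2\lambda$ equations are certain with probability at least $1/2$. This proves the claim.

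The attempt continues by majority vote. On layer $t$, each $s'\in\Sigma$ recommends $2G(s')_t$. After a mistake, delete the seeds in the majority. If $\Sigma$ is empty, start a new attempt. The true seed is never deleted, so the expected number of attempts is at most $2$. Each attempt costs $O(\lambda^2+\log T)=O(T^\alpha)$ mistakes.

**The committed adversary.** Choose $s$ and $r$ uniformly. In round $t\le T$, present the valid instance $(t,w,z)$ with

$$w_i=\begin{cases}1-\hat y_i&\text{if }\hat y_i\in\{0,1\},\\0&\text{if }\hat y_i=2.\end{cases}$$

The bit $r_{i,w_i}$ did not affect the feedback in round $i$, and it enters the learner's view only through $z_i$. Hence $z_i$ is a fresh fair bit when it first appears.

The interaction can therefore be simulated from $e=G(s)$ alone. A prediction of $2$ is correct exactly when $e_t=1$. A binary prediction is correct when $e_t=0$, and is otherwise correct with probability $1/2$.

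If $e$ is uniform, every prediction errs with probability at least $1/4$. Consider the test that runs this simulation and accepts with probability equal to the fraction of mistakes. For an efficient learner, its advantage is at most $1/T$ for all large $T$. The real expected loss is then at least $T/4-1$, and some fixed target attains this bound. □
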